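\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{asum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Db}{\bar D_{\phi}}

\title{A short convergence proof for gradient-extrapolation-based distributed mirror descent in multi-cluster aggregative games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the distributed mirror descent algorithm of Zhu, Wang, Liu and Chen for multi-cluster aggregative games. Their assumptions and parameters are kept: the game is convex with compact strategy sets and Lipschitz gradients, the pseudo-gradient is restricted strongly monotone in the Bregman sense, and the time-varying networks are doubly stochastic and jointly strongly connected. A short proof of their $\mathcal O(1/k)$ bound is given, with constants no larger than the original ones. The error caused by the networks is bounded by one convolution of the strategy increments, and the increments are then absorbed by the quadratic term of the mirror step. No a priori bound on the trackers or on the search direction is needed. The same estimates show that the Bregman divergence to the equilibrium is in fact $\mathcal O(1/k^2)$, and an example shows that this order is exact for the given parameters.
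\end{abstract}

\section{Introduction}

In an aggregative game, an agent is affected by the others only through the sum of all strategies. A Nash equilibrium (NE) can therefore be sought over a network by letting every agent track this sum \citep{Kos16}. In a multi-cluster aggregative game (MAG), the agents form clusters which cooperate internally and compete with each other. Each agent must then also track the derivative of its cluster's cost with respect to the aggregate. The second tracker is driven by the output of the first, and this cascade is the main difficulty in the analysis.

\citet{Kot22} developed mirror descent with operator extrapolation for variational inequalities, and \citet{Wang24} combined it with aggregate tracking for stochastic aggregative games. Recently, \citet{Zhu26} extended the method to MAGs over time-varying networks and proved an explicit $\mathcal O(1/k)$ bound. Their proof, which appears to be the only one available, follows the plan of \citet{Wang24}. Both trackers are first bounded uniformly. This bounds the search direction, so each strategy increment is at most a multiple of the step size. Both trackers are then estimated again in terms of the step sizes, and the resulting double and triple sums are evaluated one at a time.

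The observation behind this paper is that the decay of the increments does not have to be proved. The descent inequality already has their weighted squares on its left-hand side, a term which \citet{Zhu26} derive and then discard. The tracking errors enter the right-hand side linearly in the same increments, so Young's inequality removes them. The contributions are as follows.
\begin{itemize}
\item Under the hypotheses of \citet{Zhu26} (Assumptions \ref{as1}--\ref{as4} and the parameters \eqref{eq:par} below), the $\mathcal O(1/k)$ bound is derived from two short lemmas and one exchange of sums (Theorem \ref{thm1}). The original inequality follows with its stated constants (Corollary \ref{cor1}). Table \ref{tab1} compares the two proofs.
\item Under the same hypotheses, the rate improves to $\mathcal O(1/k^2)$ (Theorem \ref{thm2}). \citet{Zhu26} ask for parameters that give faster convergence, and this shows that their own already do.
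\end{itemize}

\begin{table}[ht]
\centering
\caption{Steps in the proof of the $\mathcal O(1/k)$ bound.}\label{tab1}
\begin{tabular}{lll}
\hline
Step & \citet{Zhu26} & This paper\\
\hline
Estimates of each tracker & two & one\\
Uniform bound on the search direction & needed & not needed\\
Increment bounded by the step size & needed & not needed\\
Tracking errors enter the descent argument & in three places & in one place\\
Summation of the errors & nested step-size sums & one convolution\\
\hline
\end{tabular}
\end{table}

The individual tools are known. Lemma \ref{lem3} is the telescoping argument of \citet{Kot22}, also used by \citet{Wang24} and \citet{Zhu26}, written with a Lyapunov function of the type in \citet{Mal20}. Controlling tracking errors by increments is familiar in distributed optimization, through the small-gain analysis of \citet{Ned17} and the descent analysis of \citet{Scu19}. For decentralized gradient descent on strongly convex problems, errors of the order of a diminishing step size are studied by \citet{Choi22}. The only result used here without proof is the classical averaging estimate of \citet{Ned09}, which concerns the networks alone.

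\emph{Notations}: $\|\cdot\|$ is the Euclidean norm, which is its own dual, or the induced matrix norm. The symbol $\mathbf 1$ is the all-ones vector, $\mathbf I$ is the identity, and $\otimes$ is the Kronecker product. Dropping the agent index stacks a variable over all agents, as in $\x_k=col((x_{j,k})_j)$. A superscript $l$ stacks it over cluster $l$.

\section{Problem Formulation}

\subsection{Multi-cluster Aggregative Games}

The agents $1,\dots,m$ are partitioned into clusters $\mathcal M^1,\dots,\mathcal M^h$ of sizes $m^1,\dots,m^h$, and $\bar m=\max_l m^l$. Agent $j$ chooses $x_j\in\Omega_j\subset\mathbb R^d$ and has the cost $f_j(x_j,\psi(\x))$, where $\psi(\x)=\sum_{i=1}^m x_i$. Cluster $l$ minimizes the sum of its members' costs over $x^l$. An NE is a point $\x^*\in\Omega=\prod_j\Omega_j$ at which every cluster attains its minimum, given the strategies of the others.

\begin{asum}\label{as1}
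Each $\Omega_j$ is compact and convex, and $f_j$ is continuously differentiable on $\Omega_j\times\mathbb R^d$. For $j\in\mathcal M^l$, the cost $f_j(x_j,\psi(\x))$ is convex in $x^l$.
\end{asum}

Let $\nabla_1$ and $\nabla_2$ be the gradients in the two arguments. For $j\in\mathcal M^l$ and $z^l=col((z_i)_{i\in\mathcal M^l})$, put
\[
G_j(x^l,z^l)=\nabla_1f_j(x_j,z_j)+\sum_{i\in\mathcal M^l}\nabla_2f_i(x_i,z_i),\qquad
F_j(\x)=G_j(x^l,\mathbf 1\otimes\psi(\x)).
\]
The stacked map $F$ is the pseudo-gradient. The optimality conditions of the clusters give $\langle F(\x^*),\x-\x^*\rangle\ge0$ for all $\x\in\Omega$.

\begin{asum}\label{as2}
\textup{(i)} $F$ is $L$-Lipschitz on $\Omega$.
\textup{(ii)} Each $G_j(x^l,\cdot)$ is $\bar L$-Lipschitz for every feasible $x^l$.
\textup{(iii)} $\|\nabla_2f_j(x,z)-\nabla_2f_j(x',z')\|\le\hat L(\|x-x'\|+\|z-z'\|)$ on $\Omega_j\times\mathbb R^d$ for every $j$.
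\end{asum}

Let $\phi$ be differentiable and $1$-strongly convex on the strategy sets. Write
\[
D_\phi(x,x')=\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle,\qquad
\Db(\x,\x')=\sum_jD_\phi(x_j,x_j'),
\]
so that $\Db(\x,\x')\ge\frac12\|\x-\x'\|^2$.

\begin{asum}\label{as3}
For an NE $\x^*$ and some $\mu>0$, one has $\langle F(\x)-F(\x^*),\x-\x^*\rangle\ge2\mu\Db(\x,\x^*)$ on $\Omega$.
\end{asum}

It follows that
\begin{equation}\label{eq:mono}
\langle F(\x),\x-\x^*\rangle\ge2\mu\Db(\x,\x^*)\ge\mu\|\x-\x^*\|^2,\qquad \x\in\Omega.
\end{equation}
Let $R$ be the diameter of $\Omega$. The trivial case of a single feasible point is excluded, so Assumptions \ref{as2}(i) and \ref{as3} imply $L\ge\mu$.

\subsection{Communication Networks}

At time $k$, all agents communicate with a weight matrix $C_k^0\in\mathbb R^{m\times m}$, and the members of cluster $l$ also communicate with $C_k^l\in\mathbb R^{m^l\times m^l}$. The edges of each network correspond to the positive entries.

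\begin{asum}\label{as4}
Every $C_k^l$, $0\le l\le h$, is doubly stochastic with positive diagonal, and its positive entries are at least $\gamma\in(0,1)$. There is an integer $Q\ge1$ such that, for each network, the union of the graphs over every window $\{iQ,\dots,(i+1)Q-1\}$, $i\ge0$, is strongly connected.
\end{asum}

\begin{lem}[{\citealp[Lemmas 3 and 5]{Ned09}}]\label{lem1}
Let $C_k\in\mathbb R^{n\times n}$ be one of the sequences in Assumption \ref{as4}, and let $J=\mathbf 1\mathbf 1^\top/n$. Then $\|C_{(i+1)Q-1}\cdots C_{iQ}-J\|^2\le1-\gamma/(2n^2)$ for all $i\ge0$.
\end{lem}

The network constants $\eta$ and $\beta$ are those of \citet{Zhu26}:
\[
\eta=\Big(1-\frac{\gamma}{4m^2}\Big)^{1/Q}\ge\frac34,\qquad
\beta=\max_{1\le l\le h}\Big(1-\frac{\gamma}{4(m^l)^2}\Big)^{-2}\ge1,\qquad
\theta=\frac1{1-\eta}\ge4m^2.
\]
For $k>s$, the matrix $C_{k-1}\cdots C_s-J$ is the product of the factors $C_i-J$, each of norm at most one. It contains at least $(k-s)/Q-2$ full windows, each of norm at most $1-\gamma/(4m^2)$. Hence, with the empty product equal to $\mathbf I$,
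\begin{equation}\label{eq:mix}
\|C_{k-1}\cdots C_s-J\|\le\beta\eta^{k-s},\qquad k\ge s\ge0.
\end{equation}
Put $A_k=C_k^0\otimes\mathbf I_d$ and $B_k=\operatorname{diag}(C_k^1,\dots,C_k^h)\otimes\mathbf I_d$. Let $J_A$ replace each agent's vector by the average over all agents, and let $J_B$ replace it by the average over its cluster. Then \eqref{eq:mix} also holds for $(A_k,J_A)$ and for $(B_k,J_B)$.

\section{Algorithm Description}

Agent $j\in\mathcal M^l$ stores a strategy $x_{j,k}$, an aggregate tracker $v_{j,k}$ and a gradient tracker $y_{j,k}$. From these it computes
\[
r_{j,k}=\nabla_2f_j(x_{j,k},mv_{j,k}),\qquad g_{j,k}=\nabla_1f_j(x_{j,k},mv_{j,k})+m^ly_{j,k}.
\]

\begin{alg}[\citealp{Zhu26}]\label{alg1}
Choose $\alpha_k,\lambda_k>0$ and $\x_0\in\Omega$. Set $\bv_0=\x_0$, $\y_0=\br_0$, and give all variables the same values at time $-1$ as at time $0$. For $k\ge0$, let $H_k=\bg_k+\lambda_k(\bg_k-\bg_{k-1})$ and update
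\begin{subequations}
\begin{align}
\x_{k+1}&=\operatorname*{argmin}_{\x\in\Omega}\big\{\alpha_k\langle H_k,\x\rangle+\Db(\x_k,\x)\big\},\label{eq:x}\\
\bv_{k+1}&=A_k\bv_k+\x_{k+1}-\x_k,\label{eq:v}\\
\y_{k+1}&=B_k\y_k+\br_{k+1}-\br_k.\label{eq:y}
\end{align}
\end{subequations}
\end{alg}
The minimization \eqref{eq:x} splits into one problem for each agent.

\section{Convergence Analysis}

Throughout this section, write
\[
u_k=\x_k-\x^*,\qquad D_k=\Db(\x_k,\x^*),\qquad e_k=\bg_k-F(\x_k),\qquad \xi_k=e_k+\lambda_k(e_k-e_{k-1}).
\]
Thus $\xi_k$ is the entire error that the networks cause in $H_k$. The strategy increments are $a_k=\|\x_k-\x_{k-1}\|$ for $k\ge1$, and it is convenient to set $a_0=\|\x_0\|$.

\subsection{Preliminary Results}

The first lemma bounds the error by the increments. Define
\[
\kappa_n=m\bar m\beta\big(\bar L+3\beta\hat L(n+1)\big)\eta^n,\qquad K=m\bar m\beta\theta(\bar L+3\beta\theta\hat L).
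\]
The sums of $\eta^n$, $(n+1)\eta^n$ and $(n+1)^2\eta^n$ over $n\ge0$ are $\theta$, $\theta^2$ and $(1+\eta)\theta^3$. Therefore
\begin{equation}\label{eq:mom}
\sum_{n\ge0}\kappa_n=K,\qquad \sum_{n\ge0}(n+1)\kappa_n\le2\theta K.
\end{equation}

\begin{lem}\label{lem2}
Under Assumptions \ref{as1}, \ref{as2} and \ref{as4}, Algorithm \ref{alg1} satisfies, for all $k\ge0$,
\[
\|e_k\|\le E_k:=\bar m\beta\eta^k\|\y_0\|+\sum_{s=0}^k\kappa_{k-s}a_s.
\]
\end{lem}

\begin{proof}
Let $\tilde\bv_k=\bv_k-J_A\x_k$, $\tilde\y_k=\y_k-J_B\br_k$ and $b_k=\sum_{s=0}^k\eta^{k-s}a_s$. Unrolling \eqref{eq:v} gives
\[
\tilde\bv_k=(A_{k-1}\cdots A_0-J_A)\x_0+\sum_{s=1}^k(A_{k-1}\cdots A_s-J_A)(\x_s-\x_{s-1}),
\]
so $\|\tilde\bv_k\|\le\beta b_k$ by \eqref{eq:mix}. For $k\ge1$ one has $\bv_k-\bv_{k-1}=(A_{k-1}-\mathbf I)\tilde\bv_{k-1}+\x_k-\x_{k-1}$. Assumption \ref{as2}(iii) and $b_k\ge a_k+\frac34b_{k-1}$ then give
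\[
\|\br_k-\br_{k-1}\|\le\hat L\big((m+1)a_k+2m\beta b_{k-1}\big)\le3m\beta\hat Lb_k.
\]
Unrolling \eqref{eq:y} in the same way yields
\[
\|\tilde\y_k\|\le\beta\eta^k\|\y_0\|+3m\beta^2\hat L\sum_{i=0}^k\eta^{k-i}b_i
=\beta\eta^k\|\y_0\|+3m\beta^2\hat L\sum_{s=0}^k(k-s+1)\eta^{k-s}a_s.
\]
Finally, for $j\in\mathcal M^l$,
\begin{equation}\label{eq:e}
e_{j,k}=m^l\tilde y_{j,k}+G_j(x_k^l,mv_k^l)-G_j(x_k^l,\mathbf 1\otimes\psi(\x_k)).
\end{equation}
By Assumption \ref{as2}(ii), $\|e_k\|\le\bar m\|\tilde\y_k\|+m\sqrt{\bar m}\,\bar L\|\tilde\bv_k\|\le E_k$.
\end{proof}

The second lemma is the descent inequality. Only the exact pseudo-gradient is telescoped, so the error $\xi_k$ is carried along unchanged.

\begin{lem}\label{lem3}
Let Assumptions \ref{as1}--\ref{as3} hold. Suppose that $\epsilon_k>0$ and $\omega_k=\epsilon_k\alpha_k$ satisfy, for all $k\ge0$,
\begin{equation}\label{eq:cond}
\lambda_{k+1}\omega_{k+1}=\omega_k,\qquad 16L^2\alpha_k^2\le\frac{\epsilon_{k+1}}{\epsilon_k}\le1+2\mu\alpha_k,\qquad 8L^2\alpha_k^2\le1.
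\end{equation}
Then Algorithm \ref{alg1} satisfies, for all $t\ge0$,
\begin{equation}\label{eq:desc}
\epsilon_t\Big(2\mu\alpha_t+\frac12\Big)D_{t+1}+\frac12\sum_{k=0}^t\epsilon_k\Db(\x_k,\x_{k+1})
\le\epsilon_0D_0-\sum_{k=0}^t\omega_k\langle\xi_k,u_{k+1}\rangle.
\end{equation}
\end{lem}

\begin{proof}
Let $P_k=\lambda_k\omega_k(F(\x_k)-F(\x_{k-1}))$. Then $P_0=0$, $\|P_{k+1}\|\le L\omega_ka_{k+1}$, and
\[
\omega_kH_k=\omega_kF(\x_{k+1})+P_k-P_{k+1}+\omega_k\xi_k.
\]
The optimality condition of \eqref{eq:x}, tested at $\x^*$, reads $\alpha_k\langle H_k,u_{k+1}\rangle\le D_k-D_{k+1}-\Db(\x_k,\x_{k+1})$. Multiplying by $\epsilon_k$ and using \eqref{eq:mono} gives
\begin{multline*}
\epsilon_k(1+2\mu\alpha_k)D_{k+1}-\langle P_{k+1},u_{k+1}\rangle+\epsilon_k\Db(\x_k,\x_{k+1})\\
\le\epsilon_kD_k-\langle P_k,u_k\rangle+\|P_k\|a_{k+1}-\omega_k\langle\xi_k,u_{k+1}\rangle.
\end{multline*}
Set $V_0=\epsilon_0D_0$ and $V_{k+1}=\epsilon_k(1+2\mu\alpha_k)D_{k+1}-\langle P_{k+1},u_{k+1}\rangle+\frac18\epsilon_ka_{k+1}^2$. For $k\ge1$, \eqref{eq:cond} gives $L\omega_{k-1}\le\frac14\sqrt{\epsilon_{k-1}\epsilon_k}$, whence $\|P_k\|a_{k+1}\le\frac18(\epsilon_{k-1}a_k^2+\epsilon_ka_{k+1}^2)$. Together with the upper bound on $\epsilon_k/\epsilon_{k-1}$ and $\Db(\x_k,\x_{k+1})\ge\frac12a_{k+1}^2$, this shows that
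\[
V_{k+1}+\tfrac12\epsilon_k\Db(\x_k,\x_{k+1})\le V_k-\omega_k\langle\xi_k,u_{k+1}\rangle,\qquad k\ge0.
\]
Summing over $k$ proves \eqref{eq:desc}, because
\[
\langle P_{t+1},u_{t+1}\rangle\le\tfrac18\epsilon_ta_{t+1}^2+2L^2\alpha_t^2\epsilon_t\|u_{t+1}\|^2\le\tfrac18\epsilon_ta_{t+1}^2+\tfrac12\epsilon_tD_{t+1}.\qedhere
\]
\end{proof}

\subsection{Main Results}

The parameters of \citet{Zhu26}, with $\alpha_k$ and $\epsilon_k$ defined for $k\ge-1$, are
\begin{equation}\label{eq:par}
p=\frac{5L}{\mu}\ge5,\quad \alpha_k=\frac1{\mu(k+p-1)},\quad \epsilon_k=(k+p+1)(k+p),\quad \lambda_k=\frac{\epsilon_{k-1}\alpha_{k-1}}{\epsilon_k\alpha_k}.
\end{equation}

\begin{thm}\label{thm1}
Under Assumptions \ref{as1}--\ref{as4}, Algorithm \ref{alg1} with the parameters \eqref{eq:par} satisfies, for all $t\ge0$,
\begin{equation}\label{eq:main}
\Db(\x_{t+1},\x^*)\le\frac{2p(p+1)\Db(\x_0,\x^*)}{(t+p+1)(t+p)}+\frac{8(c_1+c_2t)}{\mu^2(t+p+1)(t+p)},
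\end{equation}
where $c_1=\mu R(p+2+2\theta)(\bar m\beta\theta\|\y_0\|+K\|\x_0\|)$ and $c_2=2R^2K(4K+\mu\theta)$.
\end{thm}

\begin{proof}
For $k\ge0$ one has $L\alpha_k\le\frac14$ and $\epsilon_{k+1}/\epsilon_k=1+\frac2{k+p}$, so \eqref{eq:cond} holds. Since $\mu\omega_k=k+p+2+\frac2{k+p-1}$ and $p\ge5$, one also has
\begin{equation}\label{eq:w}
\omega_{-1}\le\frac{p+2}\mu,\qquad 0\le\omega_k-\omega_{k-1}\le\frac1\mu,\qquad \frac{\omega_k^2}{\epsilon_k}\le\frac2{\mu^2}\qquad(k\ge0).
\end{equation}
In particular $\lambda_k\le1$. As $\xi_0=e_0$ and $E_{k-1}\le E_k/\eta\le2E_k$ for $k\ge1$, Lemma \ref{lem2} gives $\|\xi_k\|\le4E_k$. Lemma \ref{lem3} then implies
\begin{equation}\label{eq:key}
\frac{\epsilon_t}2D_{t+1}+\frac14\sum_{s=1}^t\epsilon_{s-1}a_s^2\le\epsilon_0D_0+4\sum_{k=0}^t\omega_kE_k\|u_{k+1}\|.
\end{equation}
Use $\|u_{k+1}\|\le R$ and exchange the sum over $k$ with the sum in $E_k$. By \eqref{eq:w}, $\omega_{s+n}\le\omega_{s-1}+(n+1)/\mu$. Hence, by \eqref{eq:mom}, the last term of \eqref{eq:key} is at most
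\[
4R\bar m\beta\theta\Big(\omega_{-1}+\frac\theta\mu\Big)\|\y_0\|+4RK\sum_{s=0}^t\Big(\omega_{s-1}+\frac{2\theta}\mu\Big)a_s.
\]
The terms containing $\y_0$ and $a_0$ add up to at most $4c_1/\mu^2$. For $s\ge1$, Young's inequality, $a_s\le R$ and \eqref{eq:w} give
\[
4RK\Big(\omega_{s-1}+\frac{2\theta}\mu\Big)a_s
\le\frac{\epsilon_{s-1}a_s^2}4+16R^2K^2\frac{\omega_{s-1}^2}{\epsilon_{s-1}}+\frac{8\theta KR^2}\mu
\le\frac{\epsilon_{s-1}a_s^2}4+\frac{4c_2}{\mu^2}.
\]
The squared increments cancel in \eqref{eq:key}, leaving $\frac12\epsilon_tD_{t+1}\le\epsilon_0D_0+4(c_1+c_2t)/\mu^2$.
\end{proof}

The proof of the rate is now complete. It remains to check that nothing is lost against the constants of \citet{Zhu26}. These are built from
\begin{gather*}
\hat N=\max_j\max_{x\in\Omega_j}\|x\|,\qquad N_f=\max_j\max_{x\in\Omega_j}\|\nabla_2f_j(x,mx)\|,\qquad
\tilde W_v=(m\beta+2m\beta\theta+4)\hat N,\\
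\tilde W_y=\beta\bar mN_f+(2\bar m\beta\theta+4)\hat L(\hat N+m\hat N+m\tilde W_v),\\
\tilde W=\bar m\tilde W_y+m\bar m\bar L\tilde W_v+\max_j\max_{\x\in\Omega}\|F_j(\x)\|.
\end{gather*}
With common factors collected, they are $p_\delta=4m\hat N(\bar m\tilde W_y+m\bar L\tilde W_v)$ and
\begin{align*}
q_1&=\mu(1+\eta)\Big\{2m\beta\theta\hat N(\bar m^2N_f+m^2\bar L\hat N)\Big(\theta+\frac{p-1}\eta\Big)
+4m^3\bar m^2\beta^2\theta^2\hat L\hat N^2\Big(\frac{3\theta}\eta+\frac p{\eta^2}\Big)\\
&\hspace{6em}+8m^3\bar m\beta\theta\hat L\hat N^2\Big(\frac\theta\eta+\frac{p-1}{\eta^2}\Big)\Big\},\\
q_2&=8m\hat N\tilde W\Big\{m^2\beta\theta^2(5-3\eta)\bar L+\bar m^2\beta^2\theta^4(7-5\eta)(2-\eta)\hat L+6m\bar L\\
&\hspace{6em}+\bar m\hat L\big[(m+1)\bar m\beta\theta^2(5-3\eta)+4m(m+\bar m)\beta\theta^2(7-5\eta)+46m+6\big]\Big\}.
\end{align*}

\begin{cor}[the main theorem of \citealp{Zhu26}]\label{cor1}
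Under the hypotheses of Theorem \ref{thm1}, $c_1\le q_1$ and $c_2\le q_2$. Consequently, for all $t\ge0$,
\[
\Db(\x_{t+1},\x^*)\le\frac1{(t+p+1)(t+p)}\Big[2p(p+1)\Db(\x_0,\x^*)+\frac{8(q_1+q_2(t+1))}{\mu^2}+\frac{2p(p-1)p_\delta}{\mu(p-2)}\Big],
\]
and the last term in the bracket may be omitted.
\end{cor}

\begin{proof}
Only the first two terms of each $q_i$ are needed. Since $R\le2\sqrt m\hat N$, $\|\x_0\|\le\sqrt m\hat N$ and $\|\y_0\|\le\sqrt mN_f$,
\[
c_1\le\mu(p+2+2\theta)\big\{2m\beta\theta\hat N(\bar mN_f+m\bar m\bar L\hat N)+6m^2\bar m\beta^2\theta^2\hat L\hat N^2\big\}.
\]
This is at most $q_1$ term by term, because
\[
(1+\eta)\Big(\theta+\frac{p-1}\eta\Big)\ge2\theta+2p-3\ge p+2+2\theta,\qquad
(1+\eta)\Big(\frac{3\theta}\eta+\frac p{\eta^2}\Big)\ge2(p+2+2\theta).
\]
Next, $\tilde W_v\ge2m\beta\theta\hat N$ and $\tilde W_y\ge4m^2\bar m\beta^2\theta^2\hat L\hat N$ give $m\hat NK\le\tilde W$. By \eqref{eq:mono}, $\mu\|\x-\x^*\|\le\|F(\x)\|\le\sqrt m\tilde W$ on $\Omega$, so $\mu R\le2\sqrt m\tilde W$. Using $\theta\ge4m^2$, one obtains
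\[
c_2\le(32+8m\theta)\hat N\tilde WK\le16m\hat N\tilde W\theta K
\le16m\hat N\tilde W\big(m^2\beta\theta^2\bar L+\bar m^2\beta^2\theta^4\hat L\big)\le q_2.\qedhere
\]
\end{proof}

\begin{rem}
\citet{Zhu26} also state an intermediate theorem for general parameters satisfying \eqref{eq:cond}. It is \eqref{eq:desc} with the right-hand side $\epsilon_0D_0+2\sum_{k=0}^t\omega_k\delta_{k+1}+\lambda_0\omega_0\delta_0$, where $\delta_k=\sigma_k+\sigma_{k-1}$ and
\[
\sigma_k=2\hat N\sum_{l=1}^h\sum_{j\in\mathcal M^l}\Big(m^l\|\tilde y_{j,k}\|+m\bar L\sum_{i\in\mathcal M^l}\|\tilde v_{i,k}\|\Big).
\]
This also follows from Lemma \ref{lem3}. Indeed, \eqref{eq:e} gives $|\langle\xi_k,u_{k+1}\rangle|\le\sigma_k+\lambda_k\delta_k\le\delta_{k+1}+\lambda_k\delta_k$, and $\lambda_k\omega_k=\omega_{k-1}$ for $k\ge1$.
\end{rem}

The term $c_2t$ in \eqref{eq:main} arises from replacing $\|u_{k+1}\|$ by $R$. Keeping this factor improves the order.

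\begin{thm}\label{thm2}
Under Assumptions \ref{as1}--\ref{as4}, Algorithm \ref{alg1} with the parameters \eqref{eq:par} satisfies $\Db(\x_t,\x^*)=\mathcal O(1/t^2)$, with a constant depending on the problem data and the initial point.
\end{thm}

\begin{proof}
In \eqref{eq:key}, bound the terms containing $\y_0$ and $a_0$ by $4c_1/\mu^2$ as before. What remains of the last sum is
\[
4\sum_{1\le s\le k\le t}\kappa_{k-s}\,\omega_ka_s\|u_{k+1}\|.
\]
If $K=0$, this vanishes and the claim follows. Otherwise, Young's inequality, $\omega_k\le(k-s+2)\omega_{s-1}$ and \eqref{eq:w} give
\[
4\omega_ka_s\|u_{k+1}\|\le\frac{\epsilon_{s-1}a_s^2}{4K}+\frac{64K}{\mu^2}(k-s+2)^2D_{k+1}.
\]
Since $\sum_n\kappa_n=K$, the squared increments are absorbed again. Since $\sum_n(n+2)^2\kappa_n<\infty$, there is a constant $c$ such that
\[
\epsilon_tD_{t+1}\le c\Big(1+\sum_{k=1}^tD_{k+1}\Big),\qquad t\ge0.
\]
By Theorem \ref{thm1} the right-hand side is $\mathcal O(\log t)$, so $D_t=\mathcal O(t^{-2}\log t)$. Hence $\sum_kD_k<\infty$, and the right-hand side is bounded.
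\end{proof}

\section{An Example}

The order in Theorem \ref{thm2} cannot be improved for the parameters \eqref{eq:par}. Take any clusters and any networks satisfying Assumption \ref{as4}. Let $d=1$, $\Omega_j=[-1,1]$, $f_j(x,z)=\phi(x)=x^2/2$ and $\x_0=\mathbf 1$. Then $F(\x)=\x$, $\x^*=0$, $L=\mu=1$ and $\alpha_k=1/(k+4)$. Moreover $\y_k=0$, and all agents have the same strategy $\chi_k$.

Suppose that $0<\chi_k\le\chi_{k-1}\le2\chi_k$, as is the case for $k=0$. Then $H_{j,k}=\chi_k-\lambda_k(\chi_{k-1}-\chi_k)$ lies in $[0,\chi_k]$. Thus $(1-\alpha_k)\chi_k\le\chi_{k+1}\le\chi_k$, and the supposition holds at time $k+1$. By induction,
\[
\chi_k\ge\prod_{i=0}^{k-1}\frac{i+3}{i+4}=\frac3{k+3},\qquad\text{so}\qquad \Db(\x_k,\x^*)\ge\frac{9m}{2(k+3)^2}.
\]

\section{Conclusion}

The $\mathcal O(1/k)$ bound of \citet{Zhu26} has been recovered under its original assumptions and parameters, with no loss in the constants. The proof expresses the tracking errors through the strategy increments and lets the mirror step absorb them. The same estimates give the exact worst-case order $1/k^2$ for these parameters. Double stochasticity is used only in the tracking estimate, which is therefore the natural starting point for an extension to more general networks.

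\end{document}
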